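# How Much Independence Does the Expected Peak Age-of-Information Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust queueing approximates the expected Peak Age-of-Information (PAoI) from means and variances, and it has been proposed for systems whose input is not i.i.d. We ask how many updates must be jointly independent before the marginal distributions determine the expected PAoI, even approximately. We study a single-source First-Come-First-Served (FCFS) queue. Its interarrival and service sequences are independent of each other, and each is identically distributed with finite mean and $k$-wise independent.

For $k=4$, the expected PAoI is within an absolute constant factor of its i.i.d. value, for all marginals, all loads, and any number of updates. For $k=3$, a stationary ergodic system with the marginals of an M/M/1 queue can have infinite expected PAoI at any load in $(0,1)$. As $k$ grows, the worst relative error of the i.i.d. value tends to zero at a polynomial rate, between $k^{-2}$ and $k^{-1/82}$ up to constants. The same statements hold for the expected system time.

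## I. Introduction

A monitor that acts on status updates needs those updates to be fresh. The Age-of-Information measures how old its newest information is [2], and the PAoI is the value of this age just before a delivery [3]. In an FCFS queue, the PAoI of an update is its interarrival time plus its system time.

Most formulas for the expected PAoI assume i.i.d. input. Liu, Sang, Li, and Ji [1] instead place the partial sums of the input in uncertainty sets and use the worst-case system time as an approximation of the mean. The sets are calibrated from means and variances, and a stated advantage is that the input need not be i.i.d. The resulting approximation, however, assigns one number to all inputs with the same marginals. It can be accurate on a class of dependent inputs only if the expected PAoI is nearly constant on that class.

This raises a question. *Suppose that any $k$ interarrival times are independent, and so are any $k$ service times. How far can the expected PAoI be from its i.i.d. value?* No joint distribution of $k$ updates distinguishes such an input from an i.i.d. one. Yet the waiting time depends on arbitrarily many past updates when the load is high or the tails are heavy, so it is not clear that any fixed $k$ is enough.

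We answer the question for a single source whose two input sequences are independent of each other, as in [1], and have fixed marginals with finite means. Our contributions are the following.

- **Four-wise independence determines the mean up to a constant.** The expected system time and PAoI are within an absolute factor of their i.i.d. values, in both directions (Theorem 1). No second moment, stationarity, or stability is required. For finite variances and load below one, it follows that the approximation of [1], with the standard deviations as variability parameters, is an upper bound up to an absolute factor (Corollary 1).
- **Three-wise independence does not.** Suppose that the load is below one, and that either a service time can exceed the mean interarrival time or an interarrival time can fall below the mean service time. Then some stationary ergodic three-wise independent input with these marginals has infinite expected PAoI (Theorem 2).
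- **The error vanishes uniformly as $k$ grows.** For $k\ge4$, the relative error of the i.i.d. value is $O(k^{-1/82})$ over all marginals, loads, and numbers of updates, and it can be $\Omega(k^{-2})$ (Theorem 3).

Our constants are large, and we have not optimized them or the exponent $1/82$.

Section II reviews earlier work. Section III gives the model and treats $k=4$. Sections IV and V treat $k=3$ and large $k$, and Section VI concludes.

## II. Related Work

Robust queueing was introduced by Bandi, Bertsimas, and Youssef [4] and applied to the PAoI in [1]. Whitt and You [5] incorporate dependence through the variances of partial sums. For i.i.d. input, Kingman [6] bounds the mean waiting time using two moments, and Kiefer and Wolfowitz [7] determine when it is finite. Daley and Rolski [8] study finiteness for stationary ergodic arrivals and give sufficient conditions based on mixing. We make no mixing assumption.

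The closest work concerns hashing with linear probing, which resembles a queue with unit service times. Pagh, Pagh, and Ružić [9] and Pătraşcu and Thorup [10] determined the independence that it needs. In particular, at a fixed load, inserting $n$ keys takes expected time $O(n)$ with four-wise independent hashing and can take $\Omega(n\log n)$ with three-wise independent hashing. Further analyses, including the dependence on the load, appear in [11], [12].

The threshold between three and four therefore has a precedent, and Section IV adapts the recursive splitting idea of [10]. In hashing, however, the independent objects are the locations of identical keys. Here the two marginals are arbitrary, a single very long service or interarrival time can matter, and the comparison with the i.i.d. system is two-sided.

Random walks with $k$-wise independent centered steps are studied in [13], [14], where four-wise independence is shown to give maximal inequalities. Such inequalities do not by themselves compare a walk with drift to its independent counterpart. Our use of truncated moments follows the theory of independent sums developed by Pruitt [15] and Klass [16]. Section V uses a variant of a Fourier estimate of Gopalan, Kane, and Meka [17]. We know of no earlier comparison under bounded independence that is uniform over marginals and loads.

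## III. Four-Wise Independent System

### A. System Model

One source sends updates through an initially empty FCFS server with an infinite buffer. Let $T_i\ge0$ be the time between updates $i-1$ and $i$, and let $X_i\ge0$ be the service time of update $i$. We call the input *$k$-wise independent* if:

1. the $T_i$ have a common law with mean $1/\lambda\in(0,\infty)$, and the $X_i$ have a common law with mean $1/\mu\in(0,\infty)$;
2. within each sequence, any $k$ terms are independent;
3. the two sequences are independent of each other.

We write $\mathbb E^*$ for expectation under the i.i.d. input with the same marginals. Conditioning on one term of a $k$-wise independent sequence leaves the others $(k-1)$-wise independent, with unchanged marginals.

Fix $n\ge2$. Let $S_n$ be the system time of update $n$, so that its PAoI is $P_n=T_n+S_n$. Put $N=n-1$ and $b=1/\mu$, and read the input backwards:
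$$x_i=X_{n-i}-b,\qquad t_i=T_{n-i+1}-b,\qquad 1\le i\le N.$$
Then $x_i,t_i\ge-b$ and $\mathbb E x_i=0$. Lindley's recursion gives
$$S_n=X_n+W,\qquad W=\max_{0\le j\le N}Z_j,\qquad Z_j=\sum_{i\le j}(x_i-t_i).\tag{1}$$
Since $\mathbb EP_n=1/\lambda+\mathbb ES_n$, an upper bound on the relative error of $\mathbb ES_n$ also applies to $\mathbb EP_n$.

With tail coefficient $2$ and variability parameters $\Gamma_a,\Gamma_s$, the approximation of $\mathbb EP_n$ in [1] is
$$\hat P_n=\frac1\lambda+\max_{0\le m\le N}\Big\{\frac{m+1}{\mu}-\frac m\lambda+\Gamma_s\sqrt{m+1}+\Gamma_a\sqrt m\Big\}.\tag{2}$$

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $y\wedge z=\min(y,z)$, and $x,t$ denote generic copies of $x_i,t_i$.

### B. The Truncation Approach

We first derive two conditions on the marginals from the value of $\mathbb ES_n$. We then show that these conditions bound $\mathbb ES_n$ for every other four-wise independent input. Two general estimates are needed.

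**Lemma 1.** *Let $\zeta_1,\dots,\zeta_m$ be centered and four-wise independent, with $\mathbb E\zeta_i^2\le v$ and $\mathbb E\zeta_i^4\le\kappa$. Let $U_j$ be their partial sums. For $y,d>0$:*

(a) $\mathbb P\big(\max_j\min(|U_j|,|U_m-U_j|)\ge y\big)\le Cm^2v^2/y^4$;

(b) $\mathbb P\big(\max_j|U_j|\ge y\big)\le C(m^2v^2+m\kappa)/y^4$;

(c) $\mathbb P(U_j\ge y+jd\text{ for some }j)\le C\big(v^2/(d^2y^2)+\kappa/(dy^3)\big)$.

*Proof.* A theorem of Billingsley [18, Theorem 12.1] states that (a) holds for any sequence of partial sums satisfying
$$\mathbb P(|U_j-U_i|\ge y,\ |U_l-U_j|\ge y)\le (l-i)^2v^2/y^4$$
for all $i\le j\le l$ and $y>0$. This hypothesis follows from Markov's inequality, because $\mathbb E[(U_j-U_i)^2(U_l-U_j)^2]\le(j-i)(l-j)v^2$.

For (b), use $|U_j|\le\min(|U_j|,|U_m-U_j|)+|U_m|$ and $\mathbb EU_m^4\le3m^2v^2+m\kappa$.

For (c), the indices with $2^ly\le y+jd<2^{l+1}y$ satisfy $j\le2^{l+1}y/d$. Apply (b) to them at level $2^ly$, and sum over $l\ge0$. ∎

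**Lemma 2.** *Let $\zeta_1,\dots,\zeta_m$ be centered, identically distributed, and four-wise independent, with sum $\Sigma$. If $\gamma=m\,\mathbb E\min(\zeta_1^2,|\zeta_1|)\le1$, then $\gamma/13\le\mathbb E|\Sigma|\le3\sqrt\gamma$.*

*Proof.* Clip $\zeta_i$ to $[-1,1]$ and center the result to obtain $\eta_i$. Put $U=\sum\eta_i$ and $\rho_i=\zeta_i-\eta_i$. Then
$$|\eta_i|\le2,\qquad \mathbb EU^2\le\gamma,\qquad \mathbb EU^4\le7\gamma,\qquad \sum_i\mathbb E|\rho_i|\le2\gamma.$$
This gives the upper bound. Also $\mathbb E[\Sigma U]=\gamma$ and $\mathbb E[U^2\mid\zeta_i]\le5$. Hence
$$\mathbb E[|\Sigma|U^2]\le\mathbb E|U|^3+5\sum_i\mathbb E|\rho_i|\le13\gamma.$$
By Cauchy–Schwarz, $\gamma^2\le\mathbb E|\Sigma|\cdot\mathbb E[|\Sigma|U^2]$, which gives the lower bound. ∎

For a level $u\ge b$, define
$$p(u)=\mathbb P(x>u),\qquad g(u)=\mathbb E[x(x\wedge u)],\qquad w(u)=\mathbb E(t\wedge u)^2,$$
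$$d(u)=\mathbb E[t\wedge u]+\frac uN,\qquad h(u)=\frac{g(u)+w(u)}{u^2}+\frac1N.$$
These functions depend only on the marginals and on $N$. The function $d$ is increasing, and $d(u)\le2u$. Since $g(u)=\mathbb E(x\wedge u)^2+u\,\mathbb E(x-u)^+$, we have
$$0\le-\mathbb E[x\wedge u]\le g(u)/u,\qquad p(u)+\mathbb P(t>u)\le h(u).\tag{3}$$
When $d(u)>0$, put $\tau(u)=u/d(u)$. Informally, $\tau(u)$ is the number of updates for which a backlog of size $u$ persists.

The next lemma says that drift dominates fluctuation at all levels well above the expected system time.

**Lemma 3.** *For a four-wise independent input, let $a=10^{12}\,\mathbb ES_n$. Then*
$$d(u)>0\quad\text{and}\quad\tau(u)h(u)\le158\qquad\text{for all }u\ge a.\tag{4}$$

*Proof.* Rescale time so that $u=1$, drop the argument $u$, and put $\epsilon=10^{-8}$. Then $b\le\mathbb ES_n\le\epsilon^{3/2}$, and we must show that $h\le158d$.

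We have $g\le\mathbb E|x|\le2b$ and $t\wedge1\ge(t\wedge1)^2-2b$. Thus $d\ge h-4b$, which settles the case $h\ge8b$.

Otherwise $h\le\epsilon$. Then $m=\lfloor\epsilon/h\rfloor$ satisfies $1\le m\le N$ and $\epsilon/2\le mh\le\epsilon$. Put
$$\nu=\mathbb E[t\wedge1],\quad\theta=-m\nu,\quad A=\sum_{i\le m}x_i,\quad B=\sum_{i\le m}(t_i\wedge1-\nu),$$
and let $Q=\mathbb E(A-B+\theta)^+$.

We first bound $Q$ from above. On every sample path,
$$Z_m^+\ge(A-B+\theta)^+\Big(1-\sum_{i\le m}\mathbf 1\{t_i>1\}\Big).$$
Given $t_i>1$, the $i$th term of $B$ is nonnegative, and the sum of the other terms has mean absolute value at most $\sqrt{mw}\le\sqrt\epsilon$. Lemma 2 gives $\mathbb E|A|\le3\sqrt\epsilon$. Since $m\,\mathbb P(t>1)\le\epsilon$, we obtain
$$Q\le\mathbb EZ_m^++\epsilon(4\sqrt\epsilon+\theta^+)\le5\epsilon^{3/2}+\epsilon\theta^+.$$
Jensen's inequality gives $\theta^+\le Q$. Therefore $\theta^+\le Q\le10\epsilon^{3/2}$.

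We next bound $Q$ from below. The terms of $B$ are bounded by $2$, and $m\nu^2\le|\theta|$. So Lemma 2 gives
$$\mathbb E|A|\ge mg/13,\qquad \mathbb E|B|\ge(mw-|\theta|)/26.$$
As $A$ and $B$ are independent and centered, $2\,\mathbb E(A-B)^+\ge\max(\mathbb E|A|,\mathbb E|B|)$. Hence
$$Q\ge\frac{m(g+w)-|\theta|}{78}-|\theta|.$$

Substitute $|\theta|=m\nu+2\theta^+$, rearrange, and add $m/N$ to get
$$mh\le79md+2360\epsilon^{3/2}\le79md+mh/2.$$
This proves (4). ∎

The second condition limits the total effect of long service times.

**Lemma 4.** *In the setting of Lemma 3, let $\mathcal D=\{a,2a,4a,\dots\}$. Then*
$$\sum_{u\in\mathcal D}u\,\tau(u)p(u)\le Ca.\tag{5}$$

*Proof.* We claim that $\tau(u)p(2u)\le C\,\mathbb P(S_n>u)$ for $u\ge a$. If $\tau(u)<10^4$, this follows from $S_n\ge X_n$.

Otherwise let $m=\lfloor10^{-4}\tau(u)\rfloor$, which lies in $[1,N]$ by (4). For $i\le m$, put
$$Y_i=\sum_{j<i}x_j\wedge u-\sum_{j\le i}t_j\wedge u,$$
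$$E_i=\{x_i>2u,\ \ x_j\le u\text{ for }j<i,\ \ t_j\le u\text{ for }j\le i,\ \ Y_i\ge-u\}.$$
These events are disjoint, and $Z_i>u$ on $E_i$.

Condition on $x_i>2u$. By (3) and (4), one of the constraints $x_j\le u$, $t_j\le u$ fails with probability at most $mh(u)\le0.016$. Also, $Y_i$ has mean at least $-0.016u$ and variance at most $0.016u^2$. Chebyshev's inequality now gives $\mathbb P(E_i)\ge p(2u)/2$. Thus $\mathbb P(S_n>u)\ge mp(2u)/2$, proving the claim.

The term $u=a$ of (5) is at most $158a$. For the other terms, use the claim, $\tau(2u)\le2\tau(u)$, and $\sum_{u\in\mathcal D}u\,\mathbb P(S_n>u)\le2\,\mathbb ES_n$. ∎

### C. Performance Analysis

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every four-wise independent input and every $n\ge2$,*
$$C_0^{-1}\,\mathbb E^*S_n\le\mathbb ES_n\le C_0\,\mathbb E^*S_n.$$
*The same inequalities hold for $P_n$.*

*Proof.* Take two four-wise independent inputs with the same marginals, and define $a$ from the first. Given $a$, conditions (4) and (5) involve only the marginals and $N$. We show that they imply $\mathbb EW\le Ca$ for the second input. Since $b\le a$, the theorem follows by letting either input be the i.i.d. one.

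Let $W^{(u)}$ be the maximum in (1) with each $x_i$ replaced by $x_i\wedge u$. Then
$$W=W^{(a)}+\sum_{u\in\mathcal D}\big(W^{(2u)}-W^{(u)}\big).\tag{6}$$

*Step 1: the first term.* Let $U_j$ be the centered partial sums of $x_i\wedge a-t_i\wedge a$. Then $W^{(a)}\le a+\max_j(U_j-jd(a))$. The summands are bounded by $4a$, and by (4) their variance is at most $158ad(a)$. Lemma 1(c) gives $\mathbb P(W^{(a)}\ge a+y)\le Ca^2/y^2$ for $y\ge a$. Hence $\mathbb EW^{(a)}\le Ca$.

*Step 2: one level.* Fix $u\in\mathcal D$ and write $d,\tau,p$ for the values at $u$. Let $H_y$ count the indices $i\le y\wedge N$ with $x_i>u$. Both its mean and its variance are at most $yp$. If $W^{(2u)}$ is attained at index $\ell$, then
$$W^{(2u)}-W^{(u)}\le uH_\ell.$$

Let $A_j$ and $B_j$ be the centered partial sums of $x_i\wedge2u$ and of $-(t_i\wedge u)$, respectively. Let $\ell_A$ be the last $j\le N$ with $A_j\ge jd/4$, and define $\ell_B$ in the same way. Since
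$$0\le W^{(2u)}\le A_\ell+B_\ell-\ell d+u,$$
we have $\ell\le\max(2\tau,\ell_A,\ell_B)$. Put
$$\beta(u)=\Big(\frac{\mathbb E(x\wedge2u)^2}{ud}\Big)^2+\frac{\mathbb E(x\wedge2u)^4}{u^3d}.$$
By (4) and $|x\wedge2u|\le2|x\wedge u|$, we have $\beta(u)\le C$.

If $\ell_A\ge r\tau$, then $A_j\ge ru/8+jd/8$ for some $j$, and likewise for $B$. Lemma 1(c) and (4) therefore give, for $r\ge1$,
$$\mathbb P(\ell_A\ge r\tau)\le C\beta(u)/r^2,\qquad\mathbb P(\ell_B\ge r\tau)\le C/r^2.$$

The index $\ell_B$ is independent of the service times, so $\mathbb EH_{\ell_B}=p\,\mathbb E\ell_B\le C\tau p$. For $\ell_A$, split each count into its mean and its deviation, and apply Cauchy–Schwarz:
$$\begin{aligned}\mathbb EH_{\ell_A}&\le2\tau p+\sum_{r=2,4,8,\dots}\mathbb E[H_{2r\tau};\,\ell_A\ge r\tau]\\&\le2\tau p+C\sum_{r=2,4,8,\dots}\Big(\frac{\tau p}{r}+\sqrt{\frac{\tau p\,\beta(u)}{r}}\Big)\le C\big(\tau p+\beta(u)\big).\end{aligned}$$
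Thus $\mathbb E[W^{(2u)}-W^{(u)}]\le Cu\big(\tau(u)p(u)+\beta(u)\big)$.

*Step 3: summing the levels.* By (5), it remains to show that $\sum_{u\in\mathcal D}u\beta(u)\le Ca$. For $s\in\{2,4\}$,
$$|x\wedge2u|^s\le|x\wedge a|^s+\sum_{y\in\mathcal D,\,y\le u}(2y)^s\,\mathbf 1\{x>y\}.$$
Since $d$ is increasing, (4) yields
$$\frac{\mathbb E|x\wedge2u|^s}{d(u)}\le158a^{s-1}+16\sum_{y\in\mathcal D,\,y\le u}y^{s-1}\tau(y)p(y).$$
For $s=2$, the right side is at most $Ca$ by (5). Consequently,
$$u\beta(u)\le\frac{Ca^2}{u}+\frac C{u^2}\Big(a^3+\sum_{y\in\mathcal D,\,y\le u}y^3\tau(y)p(y)\Big).$$
Sum over $u\in\mathcal D$, use $\sum_{u\ge y}u^{-2}\le2y^{-2}$, and apply (5) once more. ∎

For a stationary input, $\mathbb ES_n$ increases to the steady-state mean [19], so Theorem 1 also holds in steady state. In particular, the criterion of [7] extends to stationary four-wise independent inputs: when $\lambda<\mu$, the steady-state mean is finite if and only if $\mathbb EX_1^2<\infty$.

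Theorem 1 also turns two approximations into guarantees.

**Corollary 1.** *Consider a four-wise independent input with $\lambda<\mu$ and finite interarrival and service variances $\sigma_a^2,\sigma_s^2$. Take $\Gamma_a=\sigma_a$ and $\Gamma_s=\sigma_s$ in (2). Then*
$$\mathbb EP_n\le C_0\Big(\frac1\lambda+\frac1\mu+\frac{\lambda(\sigma_a^2+\sigma_s^2)}{2(1-\lambda/\mu)}\Big)\qquad\text{and}\qquad\mathbb EP_n\le5C_0\hat P_n.$$

*Proof.* Put $\sigma^2=\sigma_a^2+\sigma_s^2$ and $\delta=1/\lambda-1/\mu$. Kingman's bound [6] states that $\mathbb E^*W\le\sigma^2/(2\delta)$, which gives the first inequality. Doob's inequality gives $\mathbb E^*W\le2\sigma\sqrt N$.

Taking $m=\lceil y\rceil$ in (2) and using $\delta\le1/\lambda$, we get
$$\hat P_n\ge\max_{0\le y\le N}(\sigma\sqrt y-\delta y)\ge\min\Big(\frac{\sigma^2}{4\delta},\frac{\sigma\sqrt N}2\Big)\ge\frac{\mathbb E^*W}4.$$
Also $\hat P_n\ge1/\lambda+1/\mu$. Hence $\mathbb E^*P_n\le5\hat P_n$, and Theorem 1 applies. ∎

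## IV. Three-Wise Independent System

We now show that Theorem 1 and Corollary 1 fail for $k=3$, even under arbitrarily light load.

### A. Input Construction

We construct three-wise independent bits with a given mean $q\in(0,1)$ and long runs of ones. As in [10], we split a count recursively, usually in proportion and occasionally very unevenly. The symmetric binary split used there matches third moments automatically. To obtain runs for arbitrary $q$, we use an asymmetric split and match the third moment separately.

Put $\epsilon=\min(q,1-q)/2$ and $L=\lceil2/\epsilon\rceil$. In this section, subscripted and implied constants may depend on $q$.

**Lemma 5.** *Place $H$ ones uniformly among $Lm$ positions, and let $Y$ count those in the first $m$ positions. If $m\ge m_0$ and $\epsilon\le H/(Lm)\le1-\epsilon$, then some law on $\{0,\dots,m\}$ has the same first three moments as $Y$ and gives mass at least $c_1/m$ to $m$.*

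*Proof.* Let $f=H/(Lm)$. The hypergeometric variable $Y$ has mean $y=fm$ and variance
$$v=mf(1-f)\frac{Lm-m}{Lm-1}=\Theta(m).$$
Its third central moment is $v(1-2f)(Lm-2m)/(Lm-2)=O(m)$.

Consider the three laws with mean $y$ on the following supports.

| Support | Variance | Third central moment |
|---|---|---|
| $\{\lfloor y\rfloor,\lceil y\rceil\}$ | $O(1)$ | $O(1)$ |
| $\{\lfloor y-\epsilon m/2\rfloor,\ m\}$ | $\Theta(m^2)$ | $+\Theta(m^3)$ |
| $\{0,\ \lceil y+\epsilon m/2\rceil\}$ | $\Theta(m^2)$ | $-\Theta(m^3)$ |

The entries follow because a centered law on $\{-r,s\}$ has variance $rs$ and third moment $rs(s-r)$.

Mix these laws with weights $1-\omega_1-\omega_2$, $\omega_1$, and $\omega_2$. Matching the two central moments requires
$$(e_1\omega_1+e_2\omega_2)m^2=e_3m,\qquad(e_4\omega_1-e_5\omega_2)m^3=O(m),$$
where each $e_i$ is positive and $\Theta(1)$. By Cramer's rule, $\omega_1$ and $\omega_2$ are positive and $\Theta(1/m)$ for large $m$. The second law gives mass $\Theta(1)$ to $m$. ∎

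**Lemma 6.** *For each $J\ge0$, there are $L^J$ three-wise independent Bernoulli$(q)$ bits such that*
$$\sum_i\mathbb Er_i\ge c_2(J-J_0)L^J,$$
*where $r_i$ is the number of consecutive ones ending at position $i$.*

*Proof.* Draw the total number of ones from the binomial law with parameters $L^J$ and $q$. Split an interval of length $Lm$ holding $H$ ones into $L$ children of length $m$, as follows.

Draw the count $Y$ of the first child from the law in Lemma 5 when that lemma applies, and from the hypergeometric law otherwise. In the first case $2m\le H\le Lm-2m$, so every value of $Y$ is feasible. Give the other children the counts produced by a uniform placement of the remaining $H-Y$ ones. Then recurse independently in each child.

We claim that, given the count of an interval, any set of at most three of its positions consists of ones with the same probability as under uniform placement. Suppose that the set has $r$ positions in the first child and $s$ elsewhere. By induction, its probability given $H$ and $Y$ is
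$$\frac{(Y)_r\,(H-Y)_s}{(m)_r\,(Lm-m)_s},$$
where $(\cdot)_r$ is the falling factorial. This is a polynomial in $Y$ of degree at most three, so the claim follows from Lemma 5. Averaging over the binomial total shows that the bits are three-wise independent with mean $q$.

Enlarge $m_0$ if necessary. By pairwise independence and Chebyshev's inequality, Lemma 5 applies to a given interval of length $Lm\ge Lm_0$ with probability at least $1/2$. Its first child therefore consists of ones with probability at least $c_1/(2m)$. In that case, at least $m/2$ of the child's positions have $r_i\ge m/2$.

There are $L^{J-1}/m$ such intervals, so
$$\sum_i\mathbb P(r_i\ge m/2)\ge c_1L^{J-1}/(4m).$$
Finally, $r_i\ge\sum_m(m/4)\mathbf 1\{r_i\ge m/2\}$, where $m$ runs over the powers of $L$. Each power between $m_0$ and $L^{J-1}$ contributes at least $c_1L^{J-1}/16$ to $\sum_i\mathbb Er_i$. ∎

### B. Performance Analysis

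**Theorem 2.** *Fix marginals with $\lambda<\mu$ such that $\mathbb P(X_1>1/\lambda)>0$ or $\mathbb P(T_1<1/\mu)>0$. There is a stationary ergodic three-wise independent input with these marginals whose steady-state system time and PAoI are finite almost surely but have infinite means. In particular, $\mathbb EP_n\to\infty$. One of the two input sequences can be taken i.i.d.*

*Proof.* Fix $q\in(0,1)$. Partition $\mathbb Z$ into blocks by a stationary renewal process in which a block has length $L^j$, $j\ge0$, with probability proportional to $L^{-j}(j+1)^{-2}$. The mean block length is finite. Fill the blocks independently using Lemma 6.

Given the partition, the bits are three-wise independent with mean $q$, so the same holds unconditionally. The block containing $0$ has length $L^j$ with probability proportional to $(j+1)^{-2}$, and $0$ is uniform within it. Since $\sum_j(j-J_0)^+/(j+1)^2=\infty$, Lemma 6 gives $\mathbb Er_0=\infty$.

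Suppose first that $q=\mathbb P(X_1>1/\lambda)>0$. Stability implies $q<1$. Given the bits, draw the service times independently: use the service law conditioned to exceed $1/\lambda$ at the ones, and conditioned on the complement at the zeros. Take the interarrival times i.i.d. and independent of everything else.

This input is stationary and three-wise independent with the required marginals. It is regenerative with finite mean cycle length, hence ergodic. By Loynes' theorem [19], $S_n$ increases in distribution to the almost surely finite variable
$$S_\infty=\sup_{j\ge0}\Big(\sum_{i=-j}^0X_i-\sum_{i=-j+1}^0T_i\Big).$$
Put $\eta=\mathbb E[X_1\mid X_1>1/\lambda]-1/\lambda>0$. Choosing $j=r_0-1$ when $r_0\ge1$ gives $\mathbb E[S_\infty\mid\text{bits}]\ge\eta r_0$. Hence $\mathbb ES_\infty=\infty$.

If instead $q=\mathbb P(T_1<1/\mu)>0$, let the ones mark the interarrival times below $1/\mu$, and take the service times i.i.d. The same argument applies with $j=r_0$ and $\eta=1/\mu-\mathbb E[T_1\mid T_1<1/\mu]$. ∎

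Exponential marginals satisfy the hypothesis at every load in $(0,1)$. The resulting input has the same means, variances, autocorrelations, and partial-sum variances as the input of an M/M/1 queue. These statistics therefore cannot certify that the expected PAoI is finite.

## V. $k$-Wise Independent System

We finally show that the factor in Theorem 1 tends to one as $k$ grows. We control the error at each level of (6) and then sum the errors using (5).

### A. Capped Walks

The following is a variant of [17, Lemma 4.1]. We include a proof, which uses the same combination of Taylor expansion and inclusion–exclusion.

**Lemma 7.** *Let $\xi_1,\dots,\xi_m$ be real and $k$-wise independent, where $k\ge2$ and $\sum_l\operatorname{Var}\xi_l\le\Lambda$. Then*
$$\Big|\mathbb Ee^{\mathrm i\sum_l\xi_l}-\prod_l\mathbb Ee^{\mathrm i\xi_l}\Big|\le9\cdot2^{-k/2}e^{C\Lambda}.$$

*Proof.* We may center the $\xi_l$. Let $r=\lfloor k/2\rfloor$, let $U$ be the centered sum of the $\xi_l\mathbf 1\{|\xi_l|\le1\}$, and let $H=\#\{l:|\xi_l|>1\}$. Put $z_l=(e^{\mathrm i\xi_l}-1)\mathbf 1\{|\xi_l|>1\}$. Up to a constant of modulus one,
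$$e^{\mathrm i\sum_l\xi_l}=e^{\mathrm iU}\prod_l(1+z_l).$$

Replace the first factor by its Taylor polynomial of degree $r-1$. The error is at most $R_1=|U|^r/r!$.

Replace the second factor by $\sum_{|I|<r}\prod_{l\in I}z_l$. The error equals $\sum_{|I|=r}\prod_{l\in I}z_l\prod_{l>\max I}(1+z_l)$, whose modulus is at most $R_2=(2H)^r/r!$.

The total error is at most $R_1+R_2+R_1R_2$. The product of the two replacements is a sum of functions of at most $k$ variables, and so are $R_1^2$ and $R_2^2$. Their expectations can therefore be computed under full independence.

Under full independence, $\mathbb E\cosh(4U)$ and $\mathbb E\cosh(8H)$ are at most $e^{C\Lambda}$. Since $y^{2r}/(r!)^2\le4^{-r}\cosh(4y)$, we get $\mathbb ER_1^2,\mathbb ER_2^2\le4^{-r}e^{C\Lambda}$. The expected error is thus at most $3\cdot2^{-r}e^{C\Lambda}$ under either law. ∎

A *capped walk at level $u$* is $\hat Z_j=\sum_{l\le j}(\hat x_l-t_l)$, $0\le j\le N$. Here each $\hat x_l$ is a fixed choice of $x_l\wedge u$ or $x_l\wedge2u$, except that at one index $i$ it may be a constant in $[0,2u]$. Write $\hat W=\max_j\hat Z_j$.

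**Lemma 8.** *Assume (4), and let $u\ge a$ and $k\ge4$. Suppose that the $x_l$ used by a capped walk at level $u$ and the $t_l$ form two mutually independent, $k$-wise independent sequences with the given marginals. Then:*

(a) $\mathbb P(\hat Z_j\ge0\text{ for some }j\ge r\tau(u))\le C/r^2$ *for all $r>0$;*

(b) $|\mathbb E\hat W-\mathbb E^*\hat W|\le Ck^{-1/41}u$.

*Proof.* Rescale so that $u=1$, and write $\tau=\tau(1)\ge1/2$. Let $U_j$ be the centered partial sums of $\hat x_l-t_l\wedge1$. By (4), the summands have second and fourth moments at most $C/\tau$. For every $K\in[1,\infty]$,
$$\sum_{l\le j}(\hat x_l-t_l\wedge K)\le U_j-\frac j\tau+3-\sum_{l\le j}(t_l\wedge K-1)^+.\tag{7}$$

If $r\ge12$ and $j\ge r\tau$, then $j/\tau-3\ge r/4+j/(2\tau)$. So Lemma 1(c) proves (a) for $r\ge12$, and (a) is trivial for smaller $r$. Lemma 1(c) also gives
$$\mathbb P(\hat W\ge y+3)\le C/y^2\qquad(y\ge1).\tag{8}$$
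In particular, (b) holds for bounded $k$. For large $k$, let $M$ be a large integer to be chosen below.

*Step 1: truncation.* Put $m=N\wedge\lfloor M\tau\rfloor$ and $V_j=\sum_{l\le j}(\hat x_l-t_l\wedge2M)$. By (a) and Lemma 1(b), outside an event of probability $C/M^2$ we have $\hat Z_j<0$ for $j>m$ and $|U_j|<M$ for $j\le m$.

In that case $\hat Z$ and $V$ agree until the first $t_l>2M$. By (7), both are negative from then until time $m$. Hence $\hat W=\max_{j\le m}V_j$.

By (3), (4), and $m/\tau\le M$, each step of $V$ has variance at most $CM^3/m$ and fourth central moment at most $CM^5/m$. Apart from the constant at index $i$, its mean is at most $CM^2/m$ in absolute value. For the last bound we use $|\mathbb E[t\wedge1]|\le d(1)+1/N$ and $\mathbb E[t\wedge2M-t\wedge1]\le2Mw(1)$. Lemma 1(b) now shows that $\max_{j\le m}|V_j|\le M^3$ outside an event of probability $C/M^2$.

*Step 2: discretization.* Let $R=M^{12}$. Let the grid $\mathcal G$ consist of the points $\lfloor lm/R\rfloor$, $0\le l\le R$, together with $i-1$ and $i$ if there is a constant at an index $i\le m$. Each gap is either a single step, or has at most $2m/R$ steps and avoids step $i$.

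Apply Lemma 1(a) with $y=1/M$ to each gap longer than one step. The drift across such a gap is at most $CM^2/R\le1/M$. Therefore
$$\max_{j\le m}V_j\le\max_{j\in\mathcal G}V_j+2/M$$
outside an event of probability $CR(M^3/R)^2M^4=C/M^2$.

Choose a $1$-Lipschitz function $\phi:\mathbb R\to[0,M]$ of period $4M^3$ that equals $y^+\wedge M$ on $[-M^3,M^3]$. Put $F(V)=\max_{j\in\mathcal G}\phi(V_j)$. The preceding estimates and (8) give
$$|\mathbb E\hat W-\mathbb EF(V)|\le C/M,\tag{9}$$
and the same holds under $\mathbb E^*$.

*Step 3: Fourier approximation.* The Jackson kernel of degree at most $D$ is a nonnegative trigonometric polynomial. On a period of length $4M^3$, it is a probability density with second moment at most $C(M^3/D)^2$.

Take $D=M^{10}$ and convolve $F$ with this kernel in each of its at most $R+3$ coordinates. Since $F$ is $1$-Lipschitz in the Euclidean norm, it changes by at most $C\sqrt R\,M^3/D=C/M$.

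The result is a trigonometric polynomial with at most $(2D+1)^{R+3}$ terms and coefficients bounded by $M$. Each term has the form $\exp(\mathrm i\sum_l\omega_l(V_l-V_{l-1}))$, where $|\omega_l|\le CRD/M^3=CM^{19}$. Lemma 7 applies to it with $\Lambda=CM^{41}$. Together with (9), this yields
$$|\mathbb E\hat W-\mathbb E^*\hat W|\le C/M+e^{CM^{41}}2^{-k/2}.$$
Taking $M=\lfloor ck^{1/41}\rfloor$ with $c$ small proves (b). ∎

### B. Performance Analysis

**Theorem 3.** *For $k\ge4$, let $\varepsilon_k$ be the supremum of $|\mathbb ES_n/\mathbb E^*S_n-1|$ over all $k$-wise independent inputs and all $n\ge2$. Then*
$$ck^{-2}\le\varepsilon_k\le Ck^{-1/82}.$$
*The same bounds hold with $P_n$ in place of $S_n$.*

*Proof of the upper bound.* Theorem 1 covers $k=4$, so let $k\ge5$. Put $a=10^{12}\,\mathbb E^*S_n$ and $\eta=k^{-1/41}$. Conditions (4) and (5) hold by Lemmas 3 and 4. By Lemma 8(b), the two expectations of $W^{(a)}$ differ by at most $C\eta a$.

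For $u\in\mathcal D$, pass from $W^{(u)}$ to $W^{(2u)}$ by raising the caps on $x_1,\dots,x_N$ one at a time. Let $\Delta_{u,i}$ be the increase caused by raising the $i$th cap. Then
$$0\le\Delta_{u,i}\le u\,\mathbf 1\{x_i>u\}.$$

Condition on a value of $x_i$ exceeding $u$. The other service times remain $(k-1)$-wise independent, and $\Delta_{u,i}$ is the difference of the maxima of two capped walks. It is positive only if the raised walk is positive at some $j\ge i$. The two parts of Lemma 8 thus give
$$\big|\mathbb E[\Delta_{u,i}\mid x_i]-\mathbb E^*[\Delta_{u,i}\mid x_i]\big|\le Cu\min\big(\eta,\ \tau(u)^2/i^2\big).$$
Since $\sum_{i\ge1}\min(\eta,\tau^2/i^2)\le2\tau\sqrt\eta$, equations (5) and (6) imply
$$|\mathbb EW-\mathbb E^*W|\le C\eta a+C\sqrt\eta\sum_{u\in\mathcal D}u\,\tau(u)p(u)\le C\sqrt\eta\ \mathbb E^*S_n.$$

*Proof of the lower bound.* Let $T_i=1$, let $X_i$ be uniform on $\{0,2\}$, and let $N=2r$ be the smallest even integer exceeding $k$. Then $t_i=0$ and $x_i=\pm1$.

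Condition the i.i.d. input on $\chi=x_1\cdots x_N=1$. The resulting input is $k$-wise independent, and $\mathbb EW-\mathbb E^*W=\mathbb E^*[\chi W]$.

Let $Z'$ be the endpoint and $M'\ge0$ the maximum of the walk with steps $x_2,\dots,x_{N-1}$. Then
$$W=\big(x_1+\max(M',Z'+x_N)\big)^+.$$
The average of $x_1x_NW$ over $x_1$ and $x_N$ is $1/4$ if $M'=Z'=0$, and zero otherwise. The paths with $M'=Z'=0$ are counted by a Catalan number, and their steps always have product $(-1)^{r-1}$. Hence
$$|\mathbb E^*[\chi W]|=\frac1r\binom{2r-2}{r-1}4^{-r}\ge ck^{-3/2}.$$
Doob's inequality gives $\mathbb E^*S_n\le\mathbb E^*P_n\le2+2\sqrt N$, which completes the proof. ∎

## VI. Conclusion

We studied a single-source FCFS queue with mutually independent arrival and service sequences. Four is the least order of independence at which the marginals determine the expected PAoI up to an absolute factor. Order three permits an infinite mean with exponential marginals at any load below one. An order polynomial in $1/\varepsilon$ is necessary and sufficient for relative error $\varepsilon$ uniformly over marginals, loads, and numbers of updates.

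Several questions remain open. We have not determined the exact exponent in Theorem 3 or a practical value of $C_0$. The proof of Theorem 1 uses the independence of the two sequences, and the threshold may change without it. The two-source system of [1] is also not covered, because merging two sources generally destroys the $k$-wise independence of the interarrival times.

## References

[1] Z. Liu, Y. Sang, B. Li, and B. Ji, "A worst-case approximate analysis of peak age-of-information via robust queueing approach," arXiv:2302.06719.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[3] M. Costa, M. Codreanu, and A. Ephremides, "Age of information with packet management," *Proc. IEEE ISIT*, 2014.

[4] C. Bandi, D. Bertsimas, and N. Youssef, "Robust queueing theory," *Operations Research*, 2015.

[5] W. Whitt and W. You, "Using robust queueing to expose the impact of dependence in single-server queues," *Operations Research*, 2018.

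[6] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.

[7] J. Kiefer and J. Wolfowitz, "On the characteristics of the general queueing process, with applications to random walk," *Ann. Math. Statist.*, 1956.

[8] D. J. Daley and T. Rolski, "Finiteness of waiting-time moments in general stationary single-server queues," *Ann. Appl. Probab.*, 1992.

[9] A. Pagh, R. Pagh, and M. Ružić, "Linear probing with constant independence," *SIAM J. Comput.*, 2009.

[10] M. Pătraşcu and M. Thorup, "On the $k$-independence required by linear probing and minwise independence," arXiv:1302.5127.

[11] M. Pătraşcu and M. Thorup, "The power of simple tabulation hashing," *J. ACM*, 2012.

[12] "Simple analyses of linear probing hashing with full and limited randomness," arXiv:2612.18996.

[13] I. Benjamini, G. Kozma, and D. Romik, "Random walks with $k$-wise independent increments," arXiv:math/0405601.

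[14] S. Narayanan, "3-wise independent random walks can be slightly unbounded," arXiv:1807.04910.

[15] W. E. Pruitt, "The growth of random walks and Lévy processes," *Ann. Probab.*, 1981.

[16] M. J. Klass, "On the maximum of a random walk with small negative drift," *Ann. Probab.*, 1983.

[17] P. Gopalan, D. M. Kane, and R. Meka, "Pseudorandomness via the discrete Fourier transform," arXiv:1506.04350.

[18] P. Billingsley, *Convergence of Probability Measures*, 1st ed., Wiley, 1968.

[19] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, 1962.
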